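# The Price of $B,K$-Free Regret in Multinomial Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee & Oh (2025) showed that contextual multinomial logistic (MNL) bandits admit regret $O\big(d\log T\sqrt{\sum_t\sigma_t^2}\big)$ for large $T$, where $\sigma_t^2$ is the reward variance of the offered assortment. The coefficient $d\log T$ depends on neither the parameter norm $B$ nor the assortment size $K$. We determine how small such a coefficient can be. At failure probability $\delta$, its optimal order is $\sqrt{d\log T\,(d+\log(\log T/\delta))}$. For fixed $d$ we find its exact asymptotic value: $\sqrt{2d\log T\log\log T}$ for fixed $\delta$, and $\sqrt{2d}\,\log T$ for $\delta=1/T$. If the coefficient may depend on $B$ and $K$, then order $d\sqrt{\log T}$ suffices in both cases, so freedom from $B$ and $K$ has a price. The matching upper bound comes from a constant-time optimistic algorithm whose confidence radius is $O\big(\sqrt{d+\log(\log(BT)/\delta)}\big)$.

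## 1. Introduction

In a contextual MNL bandit, an agent repeatedly shows a user at most $K$ items, described by $d$-dimensional features, and sees which one is bought, if any. Early efficient algorithms had regret proportional to a curvature constant $1/\kappa$, which is polynomial in $K$ and exponential in the norm bound $B$ (Oh & Iyengar, 2021). Lee & Oh (2025) removed both $B$ and $K$ from the asymptotically leading term. Their guarantees state that, with probability at least $1-\delta$,

$$\mathrm{Reg}_T\le F\sqrt{\textstyle\sum_{t=1}^T\sigma_t^2}+G,\tag{1}$$

where $F=O(d\log T)$ for large $T$, and $G$ is polynomial in $d$, $1/\kappa$ and $\log T$.

Their gains over earlier work concern factors of $B$, $\log K$ and $\sqrt{\log T}$. The known MNL lower bounds are too coarse to detect such factors. This leaves two questions:

- *How small can a $B,K$-free coefficient $F$ be?*
- *Is anything lost by requiring $F$ to be $B,K$-free?*

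Section 4.1 gives lower bounds, Sections 4.2 and 4.3 match them, and Section 4.4 treats coefficients that depend on $B$ and $K$. Write $L\approx\log T$ and $\iota\approx\log(\log T/\delta)$; both are defined in (2). The contributions are as follows.

- **An iterated-logarithm lower bound.** Every $B$-free coefficient is at least $(1-o(1))\sqrt{2\iota dL}$, already with two items. Every $K$-free coefficient is at least $(1-o(1))\sqrt{\iota dL}$, already with $B=1$. A second construction shows that $d\sqrt L$ is also necessary.
- **A matching constant-time algorithm.** A new online confidence ellipsoid gives $F=(1+o(1))(\sqrt d+\sqrt{2\iota})\sqrt{dL}$. This is optimal within a factor $2+o(1)$, and asymptotically exact when $d\ll\iota$ or $d\gg\iota$. The additive term is also free of $K$.
- **A separation.** For fixed $d$ and $\delta=1/T$, the factor $\log T$ can be reduced to $\sqrt{\log T}$, but only by letting a power of $1/\kappa$ back into the leading term.

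**Table 1.** Bounds of the form (1), up to absolute constants, for $\delta\ge1/T$. The last column gives the dependence of the per-round cost on $t$.

| Result | $F$ | $G$ | Cost |
|---|---|---|---|
| Lee & Oh (2025), online | $d\log T+Bd\sqrt{\log T}$ | $(B^3d^2\log^2T+B^4d\log T)/\kappa$ | $O(1)$ |
| Lee & Oh (2025), MLE | $d\log(BT)$ | $d^2\log^2(BT)/\kappa$ | $O(t)$ |
| **Theorem 4.4** | $\sqrt{dL(d+\iota)}$ | $e^BdL(d+\iota)$ | $O(1)$ |
| **Lower bound, Corollary 4.5** | $\sqrt{dL(d+\iota)}$ | any $T^{o(1)}$ | any |

## 2. Related Work

**Logistic and MNL bandits.** Efficient online estimators were developed by Faury et al. (2022) and Lee & Oh (2024; 2025). Zhang et al. (2025) dispensed with the warm-up for generalized linear bandits; their coefficient is still of order $\log T$. The lower bounds of Abeille et al. (2021) and Lee & Oh (2024) contain no logarithmic factor. Our action rule, item-wise optimism with a single-item warm-up, is that of Lee & Oh (2025), and we follow them in bounding regret by a covariance.

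**Logarithmic factors in linear bandits.** Li et al. (2019) proved an $\Omega(d\sqrt{T\log T})$ lower bound by making the agent learn the parameter scale by scale. Both of our constructions use this idea. Li et al. (2021) matched that bound up to iterated logarithms for oblivious contexts. Ben Yahmed et al. (2026) obtained a similar saving for LinUCB under assumptions on the action set. These results are not variance-dependent.

**Variance-dependent lower bounds.** Jia et al. (2024) proved lower bounds in terms of a variance budget and the eluder dimension. He & Gu (2025) proved $\Omega\big(d\sqrt{\sum_t\sigma_t^2}/\log T\big)$ for linear bandits with prescribed variance bounds. Neither bound grows with $\log T$ or $\log(1/\delta)$ at a given total variance. Ours do, because the agent's action changes the variance. Our proof uses the change of measure of Lai & Robbins (1985). Summing disjoint error events over scales to force an iterated logarithm goes back to Farrell (1964).

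## 3. Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. The standard basis is $e_1,\dots,e_d$.

### 3.1. Problem Setting

In round $t$ the agent sees features $x_{ti}\in\mathbb R^d$ and rewards $r_{ti}$ for $i\in[N]$. It offers $S_t\subseteq[N]$ with $|S_t|\le K$. With $x_{t0}=0$ and $r_{t0}=0$, the choice $c_t\in S_t\cup\{0\}$ has law $p_t(\cdot|S_t,w^\star)$, where

$$p_t(i|S,w)=\frac{\exp(x_{ti}^\top w)}{1+\sum_{j\in S}\exp(x_{tj}^\top w)}.$$

Let $R_t(S,w)=\sum_{i\in S}p_t(i|S,w)r_{ti}$. The regret is $\mathrm{Reg}_T=\sum_t\Delta_t$, where $\Delta_t=\max_{|S|\le K}R_t(S,w^\star)-R_t(S_t,w^\star)$. Let $\sigma_t^2$ be the variance of $r_{tc}$ for $c\sim p_t(\cdot|S_t,w^\star)$, and put $\Sigma_T=\sum_t\sigma_t^2$. The symbol $\mathbb E_t$ conditions on everything that precedes the selection of $S_t$.

An *instance* consists of $N$, $w^\star$, and a rule that sets each round's features and rewards from the past assortments and choices. The agent knows $T,d,K,B,\delta$.

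**Assumption 3.1.** $\|x_{ti}\|_2\le1$, $r_{ti}\in[0,1]$ and $\|w^\star\|_2\le B$.

Throughout,

$$L=\log\Big(e+\frac{8B^2T}{d^2}\Big),\qquad \iota=\log\frac{4L}{\delta},\qquad \kappa=\frac{e^{-B}}{(1+Ke^B)^2}.\tag{2}$$

Thus $p_t(i|S,w^\star)p_t(0|S,w^\star)\ge\kappa$ whenever $i\in S$.

**Definition 3.2.** A *long-horizon sequence* is a choice of $(d,K,B,\delta)$ for each $T\to\infty$ such that $B\ge1$, $\delta\le1/2$, and $d$, $K$, $e^B$ and $\log(1/\delta)$ are all at most $T^{o(1)}$. A coefficient $F=F(T)$ is *attainable* along the sequence if, for some $G\le T^{o(1)}$, some possibly randomized algorithm satisfies (1) with probability at least $1-\delta$ on every instance.

Along such a sequence, every additive term in Table 1 is $T^{o(1)}$. Also $L=(1+o(1))\log T$, and $\iota=\log(\log T/\delta)+O(1)\to\infty$.

## 4. Main Results

### 4.1. Lower Bounds on the Coefficient

**Theorem 4.1 (Iterated-logarithm lower bound).** *Let $F$ be attainable along a long-horizon sequence.*

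*(a) If $K\ge2$ and $B\ge6\log(d\log T)$, then $F\ge(1-o(1))\sqrt{2\iota\,d\log T}$. Instances with two items suffice.*

*(b) If $K\ge(d\log T)^3$, then $F\ge(1-o(1))\sqrt{\iota\,d\log T}$.*

The proof is in Appendix A.

**Discussion of Theorem 4.1.** Part (a) allows $K=2$, so it constrains every $B$-free coefficient. Part (b) allows $B=1$, so it constrains every $K$-free coefficient.

Now fix $d$ and take $\delta=1/T$. Part (a) needs only $B=O(\log\log T)$. It therefore rules out every coefficient $\mathrm{poly}(B,\log K)\,(\log T)^{1-c}$ with $c>0$. A coefficient $C(B,K)\sqrt{\log T}$ must have $C(B,2)$ growing at least like $e^{B/12}$, and $C(1,K)$ at least like $K^{1/6}$.

**Proof sketch of Theorem 4.1.** An expensive *probe* item is available together with cheaper *fillers*. Offering the fillers makes the reward almost deterministic, but hides the probe. An agent that settles on the fillers thus accumulates little variance, and (1) leaves it no room for having been wrong.

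The adversary asks about $d\log T$ successive digits of $w^\star$ in this way, and moves on as soon as the agent has explored enough. Giving up on any nonzero digit violates (1). A typical digit must therefore be tested at error level $O(\delta/\log T)$, which takes about $\iota$ nats of evidence.

The next result supplies the term that dominates in high dimension. Its proof, in Appendix B, combines the multi-scale idea of Li et al. (2019) with the Gaussian prior and spherical action set of Rusmevichientong & Tsitsiklis (2010).

**Theorem 4.2.** *Let $F$ be attainable along a long-horizon sequence with $d\to\infty$ and $B-\log K\to\infty$. Then $F\ge(1-o(1))\,d\sqrt{\log T}$. Instances with all rewards equal to $1$ suffice.*

### 4.2. Online Confidence Bound with an Iterated-Logarithm Radius

Fix $\varepsilon\in(0,1/14]$ and set

$$\beta=\frac{\sqrt d+\sqrt{2\iota}}{\sqrt{1-7\varepsilon}},\qquad \rho=\frac{(1-7\varepsilon)\sqrt d}{\sqrt d+\sqrt{2\iota}}.$$

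Start from $w_1=0$ and $H_1=(d/B^2)I$. After round $t$, let $\bar x_t=\sum_{i\in S_t}p_t(i|S_t,w_t)x_{ti}$ and form the scaled gradient of the log-loss,

$$g_t=s_t(\bar x_t-x_{tc_t}),\qquad s_t=\min\Big\{1,\ \frac{\varepsilon}{2\beta\max_{i\in S_t}\|x_{ti}\|_{H_t^{-1}}}\Big\}.$$

Take $s_t=1$ if $S_t$ is empty or the maximum is zero. Then update

$$\tilde H_t=H_t+(1+\rho)g_tg_t^\top,\qquad w_{t+1}=w_t-\tilde H_t^{-1}g_t,\qquad H_{t+1}=\frac{\tilde H_t}{1+\frac\rho d\|g_t\|^2_{\tilde H_t^{-1}}}.\tag{3}$$

This is an online Newton step (Hazan et al., 2007), followed by a slight dilation in every direction, as in the ellipsoid method (Shor, 1977). Cohen et al. (2020) used shallow ellipsoid cuts in contextual pricing.

**Theorem 4.3 (Online confidence bound).** *Let $\delta\in(0,1)$ and let Assumption 3.1 hold. For any rule selecting $S_t$, the following hold together with probability at least $1-\delta$:*

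*(i) $\|w_t-w^\star\|_{H_t}\le\beta$ for all $t\le T+1$;*

*(ii) $\sum_{t\le T}\mathbb E_t\|g_t\|^2_{H_t^{-1}}\le(1+2\varepsilon)dL$;*

*(iii) $\sum_{t\le T}\mathbb E_t\big(g_t^\top(w_t-w^\star)\big)^2\le(\beta^2+dL)/\varepsilon$.*

The proof is in Appendix C.

**Discussion of Theorem 4.3.** Any radius can be reduced by rescaling the matrix, so (i) must be read together with the potential bound (ii). Lee & Oh (2025) have radius $O(\sqrt{d\log t}+B\sqrt d)$ with potential $O(d\log T)$. We keep a potential of that order and reduce the radius to $O(\sqrt{d+\iota})$.

Noise adds $\|g_t\|^2_{\tilde H_t^{-1}}$ to the squared error in each round, and these increments normally sum to $d\log t$. The dilation instead pulls the squared error back towards $d/\rho$. Lattimore (2023) showed that the continuous-time self-normalized bound for least squares cannot be improved in general. There is no conflict, since $H_t$ is not the Gram matrix.

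### 4.3. A Matching Constant-Time Algorithm

**Algorithm 1.** In each round $t$:

1. *Warm-up.* If $2\beta\max_{i\in[N]}\|x_{ti}\|_{H_t^{-1}}>\varepsilon$, offer one maximizing item alone.
2. *Planning.* Otherwise put $\tilde v_{ti}=\exp(x_{ti}^\top w_t+\beta\|x_{ti}\|_{H_t^{-1}})$, and offer a maximizer over $|S|\le K$ of
$$\tilde R_t(S)=\frac{\sum_{i\in S}\tilde v_{ti}r_{ti}}{1+\sum_{i\in S}\tilde v_{ti}}.$$
3. In either case, observe $c_t$ and apply (3).

A round takes $O(Nd^2)$ operations and one static assortment optimization, which is solvable in polynomial time (Rusmevichientong et al., 2010).

Let $\kappa_1=\min_{t,i}p_t(i|\{i\},w^\star)p_t(0|\{i\},w^\star)$. It is at least the problem-dependent constant of Lee & Oh (2025), and at least $e^{-B}/4$.

**Theorem 4.4.** *Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le e^\varepsilon\Big(\beta\sqrt{(1+2\varepsilon)dL}+\sqrt{(\beta^2+dL)/\varepsilon}\Big)\sqrt{\Sigma_T}+\frac{5\beta^2dL}{\varepsilon^2\kappa_1}.$$

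*For $\varepsilon=1/14$ this is $O\big(\sqrt{dL(d+\iota)\Sigma_T}+dL(d+\iota)/\kappa_1\big)$.*

**Corollary 4.5 (Optimal coefficient).** *Along every long-horizon sequence, a coefficient*
$$(1+o(1))\big(\sqrt d+\sqrt{2\iota}\big)\sqrt{d\log T}$$
*is attainable. If $K\ge2$ and $B\ge\log K+6\log(d\log T)$, then every attainable coefficient is at least*
$$(1-o(1))\max\big\{\sqrt d,\sqrt{2\iota}\big\}\sqrt{d\log T}.$$

Both are proved in Appendix D.

**Discussion of Corollary 4.5.** Among $B,K$-free bounds, the coefficient $d\log T$ can be improved by a factor of order $\sqrt{d\log T/(d+\iota)}$, and no further. At $\delta=1/T$ this factor is of order $\min\{\sqrt d,\sqrt{\log T}\}$. For fixed $d$ the two sides of the corollary agree, which gives the exact values in the abstract.

### 4.4. Coefficients That Depend on $B$ and $K$

**Proposition 4.6.** *Along every long-horizon sequence, a coefficient $O\big(\kappa^{-2}\sqrt{d\,(d\log T+\iota)}\big)$ is attainable.*

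The proof, in Appendix E, combines Theorem 4.3 with the log-determinant barrier of Foster et al. (2020). We make no computational claim for this algorithm.

**Discussion of Proposition 4.6.** Here $\iota$ is added to $d\log T$, whereas in Theorem 4.1 it multiplies $\log T$. For fixed $B$ and $K$ and any $\delta\ge1/T$, the coefficient is $O(d\sqrt{\log T})$. For fixed $d$, being $B,K$-free therefore costs a factor of order $\sqrt{\log\log T}$ over this rate at fixed $\delta$, and $\sqrt{\log T}$ at $\delta=1/T$.

## 5. Conclusion

We identified the best $B,K$-free coefficient in variance-dependent regret bounds for MNL bandits, and attained it in constant time per round. The lower bounds are asymptotic and use adaptively chosen contexts; we do not know whether oblivious contexts force the iterated logarithm. When $d$ and $\iota$ are comparable, the leading constant is determined only within a factor of $2$.

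# Appendix

In Appendices A and B we fix an algorithm and a number $\eta\in(0,1/10)$, and take $T$ large. All $o(1)$ terms are uniform over rounds, histories and the hidden variables. The notation $O(\eta)$ hides only absolute constants. Other implied constants may depend on $\eta$.

## A. Proof of Theorem 4.1

### A.1. Construction

Let $\nu=1/2$ in case (a) and $\nu=1$ in case (b). Put

$$W=d\log T,\qquad \theta_j=T^{-\eta}(1-\eta)^j,\qquad J=\max\{j:\theta_j\ge T^{\eta-1/2}\},\qquad D=dJ,$$

$$\mu=2(1-2\eta)(2\eta-\eta^2)\,\iota/\nu,\qquad X=WT^\eta/3.$$

Since $J=\lfloor(\frac12-2\eta)\log T/\log\frac1{1-\eta}\rfloor$, we have $D=\Theta(W)$ and

$$D\mu/2\ge(1-O(\eta))\,\iota W/\nu.\tag{A.1}$$

**Parameter.** Let $w^0=(5\log W)e_1$ in case (a) and $w^0=0$ in case (b). Draw independent digits $Z_{kj}\sim\mathrm{Bernoulli}(\eta^4)$ for $k\in[d]$ and $j\in[J]$, and set

$$w^\star=w^0+\sum_{k,j}Z_{kj}\theta_je_k.$$

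Let $\mathcal W$ be the convex hull of the possible parameters. Its points lie within distance $\sqrt d\,T^{-\eta}/\eta=o(1)$ of $w^0$, so they have norm at most $B$.

**Items.** The adversary runs $D$ *tests* $(k,j)$ in lexicographic order. In test $(k,j)$ it sets

$$r_j=\frac{(1-\eta)^j}3,\qquad \bar v=\exp\Big(\frac1W\Big[w^0_k+\sum_{i<j}Z_{ki}\theta_i+(1-\eta)\theta_j\Big]\Big).$$

The *probe* has feature $e_k/W$ and reward $r_j(1+1/\bar v)\le1$. Every *filler* has reward $r_j$. In case (a) there is one filler, with feature $e_1$. In case (b) there are $K-1$ fillers, with feature $0$.

Both $\bar v$ and the probe's attraction $v=\exp(w_k^\star/W)$ are $1+o(1)$. The assortment of all items is feasible, and its no-purchase probability is at most $W^{-3}$.

**Timing.** Call $q_t=p_t(0|S_t,w^0)$ the *exposure* of round $t$. For every $w\in\mathcal W$ we have $p_t(0|S_t,w)=(1+o(1))q_t$. Put

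$$m_j=\mu W^2/\theta_j^2,\qquad n_j=\lceil W^2m_j\rceil.$$

These choices give

$$r_j^2m_j=\mu X^2,\qquad r_jm_j\theta_j/W=\mu X.\tag{A.2}$$

Test $(k,j)$ ends as *completed* once its total exposure reaches $m_j$. If that has not happened after $n_j$ rounds, it ends as *abandoned*. Either way, its total exposure is at most $m_j+1=(1+o(1))m_j$.

All tests together take at most $Dn_J\le T^{1-2\eta+o(1)}\le T$ rounds. In the remaining rounds all rewards are zero.

Call test $(k,j)$ *clean* if $\sum_{i\ge j}Z_{ki}\theta_i\le\eta\theta_j$. This sum has mean at most $\eta^3\theta_j$, so a test fails to be clean with probability at most $\eta^2$.

### A.2. Main Proof of Theorem 4.1

**Lemma A.1.** *On every history:*

*(i) $\Sigma_T\le(2+o(1))D\mu X^2$;*

*(ii) a clean, completed test contributes regret at least $(1-3\eta)\mu X$;*

*(iii) an abandoned test whose digit is $1$ contributes regret at least $D\mu X$.*

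**Lemma A.2.** *Let $A$ be an event determined by the history up to the end of test $\alpha$ and the digits of earlier tests. Then*
$$\Pr(A\mid Z_\alpha=0)\le e^{(1-\eta)\iota}\Pr(A\mid Z_\alpha=1)+o(1).$$

We claim that

$$\Pr\big(\mathrm{Reg}_T\ge(1-5\eta)D\mu X\big)>\delta.\tag{A.3}$$

Let $E$ be the event that some test with digit $1$ is abandoned. If $\Pr(E)>\delta$, then Lemma A.1(iii) gives (A.3). So suppose that $\Pr(E)\le\delta$.

Let $A_\alpha$ be the event that test $\alpha$ is abandoned and no earlier test with digit $1$ was abandoned. The events $A_\alpha\cap\{Z_\alpha=1\}$ partition $E$, so

$$\sum_\alpha\Pr(A_\alpha\mid Z_\alpha=1)\le\delta/\eta^4.$$

We have $e^\iota\delta=4L=O(D)$ and $\iota\to\infty$. Lemma A.2 therefore gives

$$\sum_\alpha\Pr(A_\alpha)\le\Pr(E)+e^{(1-\eta)\iota}\delta/\eta^4+o(D)=o(D).$$

By Markov's inequality, with probability at least $1-\eta-o(1)>\delta$, at most $\eta D$ of the events $A_\alpha$ occur and at most $\eta D$ tests are unclean. Consider such an outcome. If $E$ occurs, Lemma A.1(iii) applies. Otherwise $A_\alpha$ occurs for every abandoned test $\alpha$, so at least $(1-2\eta)D$ tests are clean and completed, and Lemma A.1(ii) applies. This proves (A.3).

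Some fixed value of the digits also satisfies (A.3), and it defines an instance. If the algorithm attains $F$, then on this instance (1) and the event in (A.3) hold together with positive probability. Hence

$$(1-5\eta)D\mu X\le F\sqrt{(2+o(1))D\mu}\;X+T^{o(1)}.$$

Since $X\ge T^\eta/3$, this gives $F\ge(1-5\eta-o(1))\sqrt{D\mu/2}$. Apply (A.1) and let $\eta\downarrow0$. ∎

### A.3. Proofs of Lemmas for Theorem 4.1

**Proof of Lemma A.1.** Consider test $(k,j)$, and write $p_0(S)=p_t(0|S,w^\star)$. Subtracting $r_j$ from every reward, including that of the outside option, gives

$$R_t(S,w^\star)=r_j+r_j\,p_0(S)\big(\mathbb 1\{\text{probe}\in S\}\,v/\bar v-1\big).\tag{A.4}$$

(i) The variance is at most the second moment about $r_j$. Thus

$$\sigma_t^2\le r_j^2\,p_0(S_t)(1+v/\bar v^2)=(2+o(1))r_j^2q_t.$$

Sum over rounds and tests, and use (A.2).

(ii) In a clean test, $\psi:=1-v/\bar v$ satisfies $(1-2\eta-o(1))\theta_j/W\le\psi\le1$. By (A.4), $R_t(S,w^\star)\le r_j-r_j\psi p_0(S)$ for every $S$, with equality for the assortment of all items. So $\Delta_t\ge r_j\psi\,(p_0(S_t)-W^{-3})$. Over a completed test, the regret is at least

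$$r_j\psi\big((1-o(1))m_j-n_jW^{-3}\big)\ge(1-3\eta)\mu X.$$

(iii) If $Z_{kj}=1$, then $\phi:=v/\bar v-1\ge\eta\theta_j/W$. By (A.4), $R_t(S,w^\star)\le r_j+r_j\phi p_0(S)$ for every $S$. Equality holds for the probe alone, which has $p_0\ge1/3$. Over an abandoned test, the regret is at least

$$r_j\phi\,(n_j/3-2m_j)\ge\eta W^2\mu X/4\ge D\mu X.\qquad∎$$

**Proof of Lemma A.2.** Let $\alpha=(k,j)$. Let $I_t$ be the supremum over $w\in\mathcal W$ of the variance of $x_{tc}^\top e_k$ for $c\sim p_t(\cdot|S_t,w)$.

In tests $(k',i)$ with $k'<k$, all features are orthogonal to $e_k$, so $I_t=0$. In tests $(k,i)$ we have the following bounds.

- In case (b), $I_t\le(1+o(1))q_t/W^2$, because the probe is bought with probability at most $(1+o(1))q_t$.
- In case (a) without the filler, $I_t\le1/(4W^2)\le(\frac12+o(1))q_t/W^2$.
- In case (a) with the filler, $I_t\le3W^{-5}$, which bounds the probability that the filler is not bought. Such rounds contribute at most $3W^{-5}n_i=o(m_i/W^2)$ to test $(k,i)$.

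Summing up to the end of test $\alpha$, on every history,

$$\theta_j^2\sum_tI_t\le(\nu+o(1))\,\mu\sum_{i\le j}\frac{\theta_j^2}{\theta_i^2}\le\frac{(\nu+o(1))\mu}{2\eta-\eta^2}=2(1-2\eta+o(1))\,\iota.\tag{A.5}$$

Fix all digits except $Z_\alpha$. Let $P_0$ and $P_1$ be the laws of the history up to the end of test $\alpha$ when $Z_\alpha=0$ and $Z_\alpha=1$. Until then the adversary's rule does not use $Z_\alpha$, and the two parameters are $w$ and $w+\theta_je_k$. Let

$$\Phi_t(s)=\log\sum_{i\in S_t\cup\{0\}}\exp\big(x_{ti}^\top(w+se_k)\big).$$

Then $\Phi_t''\le I_t$ on $[0,\theta_j]$, and

$$\mathcal L:=\log\frac{dP_0}{dP_1}=\sum_t\big(\Phi_t(\theta_j)-\Phi_t(0)-\theta_jx_{tc_t}^\top e_k\big).$$

Under $P_0$, given the past and $S_t$, the $t$-th term has mean at most $\theta_j^2I_t/2$ and variance at most $\theta_j^2I_t$. By (A.5), $\mathcal L$ is at most $(1-2\eta+o(1))\iota$ plus a stopped martingale of variance at most $2\iota$. Chebyshev's inequality gives $P_0(\mathcal L>(1-\eta)\iota)=o(1)$. Hence $P_0(A)\le e^{(1-\eta)\iota}P_1(A)+o(1)$. Average over the other digits. ∎

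## B. Proof of Theorem 4.2

**Construction.** Put $n=d-1$, $b=B-1$ and $V=Ke^{-b}$. Then $V\to0$ and $1/V\le T^{o(1)}$. Define

$$\gamma=\frac{(1-3\eta)\log T}{T},\qquad J_t=T^\eta(1+\gamma)^{t-1},\qquad \varrho_t^2=\frac{\gamma nJ_t}{V},\qquad \Delta=n\sqrt{\frac\gamma V}.$$

We have $\varrho:=\max_{t\le T}\varrho_t\le T^{-\eta+o(1)}$ and $\Delta\to0$.

Draw $w\sim\mathcal N(0,I_n/J_1)$ and let $w^\star=(w,B-\frac12)$. The interaction is well defined for every $w$, and $w^\star$ is admissible when $\|w\|_2\le1/2$.

Let $\hat w_t$ be the posterior mode of $w$ before round $t$. Put $\bar w_t=\hat w_t$ if $\|\hat w_t\|_2\le1$, and $\bar w_t=0$ otherwise. For each $u$ in a finite $\eta$-net of the unit sphere of $\mathbb R^n$, round $t$ has $K$ items with reward $1$ and feature

$$\Big(a,\ -\frac{b+a^\top\bar w_t}{B-1/2}\Big),\qquad a=\varrho_tu.$$

These features have norm at most $1$, because $B\varrho\to0$. Their utilities are $-b+a^\top\theta_t$, where $\theta_t=w-\bar w_t$.

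The contexts depend only on the history. So the posterior is proportional to $e^{-U_t}$, where $U_t$ is $J_1\|w\|_2^2/2$ plus the negative log-likelihood. Conditioning also on $S_t$ does not change it.

**Step 1: The posterior is dominated by a Gaussian.** Integration by parts and strong convexity give

$$n=\mathbb E\langle\nabla U_t(w),w-\hat w_t\rangle\ge J_1\,\mathbb E\|w-\hat w_t\|_2^2.$$

Hence the event $\mathcal G_t=\{\|w\|_2\le\frac12,\ \|w-\hat w_t\|_2\le\frac12\}$ has probability $1-o(1)$. On this event $\bar w_t=\hat w_t$.

Let $G_s$ be the covariance of the chosen vector $a$ in round $s$ when all offered items have utility $-b$, with $a=0$ for the outside option. For that choice law $p$,

$$p_0\sum_ip_ia_ia_i^\top\preceq G_s\preceq\sum_ip_ia_ia_i^\top.$$

So $G_s=(1\pm o(1))\frac VK\sum_{i\in S_s}a_ia_i^\top$ in the semidefinite order. Put $A_t=J_1I+\sum_{s<t}G_s$. Then $\operatorname{tr}A_t\le(1+o(1))nJ_t$.

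For $\|w\|_2\le2$, all utilities lie within $3\varrho$ of $-b$. Choice probabilities, and hence variances, then differ from those under $p$ by at most a factor $e^{6\varrho}$. Thus

$$e^{-6\varrho}A_t\preceq\nabla^2U_t(w)\preceq e^{6\varrho}A_t.$$

Suppose that $\|\hat w_t\|_2\le1$. The law $\mathcal N(0,e^{-6\varrho}A_t^{-1})$ gives the unit ball mass at least $1/2$. So the upper Hessian bound yields

$$\int e^{U_t(\hat w_t)-U_t}\ge\tfrac12(2\pi)^{n/2}\det(e^{6\varrho}A_t)^{-1/2}.$$

Now apply the lower Hessian bound. On the unit ball, the posterior density of $\theta_t$ is at most $2e^{6\varrho n}\le3$ times the density of $\mathcal N(0,e^{6\varrho}A_t^{-1})$.

**Step 2: The error is large.** The precision matrix of this last Gaussian has eigenvalues $\lambda_i$ with mean $\bar\lambda\le(1+o(1))J_t$. The map $\lambda\mapsto\log(1+s/\lambda)$ is convex. For $\theta$ drawn from the Gaussian, Chernoff's bound with $s=\eta\bar\lambda$ therefore gives

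$$\Pr\big(\|\theta\|_2^2\le(1-\eta)n/\bar\lambda\big)\le e^{\eta(1-\eta)n/2}\prod_i(1+s/\lambda_i)^{-1/2}\le e^{-\eta^2n/4}.$$

By Step 1, $\varrho_t\|\theta_t\|_2\ge(1-\eta)\Delta$ with probability $1-o(1)$.

**Step 3: The offered items are nearly orthogonal to the error.** Let $C_t=\frac1K\sum_{i\in S_t}|a_i^\top\theta_t|$. Cauchy–Schwarz and Step 1 give

$$\mathbb E[C_t^2\mathbb 1_{\mathcal G_t}]\le\frac4V\,\mathbb E\operatorname{tr}(A_t^{-1}G_t).$$

The trace is at most $1$, so it is at most $2\log(\det A_{t+1}/\det A_t)$. These terms sum to at most $2n\log T$. Thus $\frac1T\sum_t\mathbb E[C_t^2\mathbb 1_{\mathcal G_t}]=O(\Delta^2/n)=o(\Delta^2)$.

**Step 4: Regret.** Call round $t$ *good* if $\mathcal G_t$ holds, $\varrho_t\|\theta_t\|_2\ge(1-\eta)\Delta$, and $C_t\le\eta\Delta$. By Steps 1–3 and Markov's inequality, $(1-o(1))T$ rounds are good with probability $1-o(1)$.

In a good round, the $K$ copies of the best net point have total attraction at least $V(1+(1-2\eta)\Delta)$. The offered assortment has total attraction at most $V(1+2\eta\Delta)$. An assortment of total attraction $y$ has revenue $y/(1+y)$, so $\Delta_t\ge(1-4\eta-o(1))V\Delta$.

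It follows that for some fixed $w$ with $\|w\|_2\le1/2$, with probability $1-o(1)$,

$$\mathrm{Reg}_T\ge(1-O(\eta))\,d\sqrt{VT\log T}.$$

On that instance $\sigma_t^2$ is at most the purchase probability, so $\Sigma_T\le(1+o(1))VT$. Since $VT\ge T^{1-o(1)}$, comparison with (1) gives $F\ge(1-O(\eta))d\sqrt{\log T}$. Let $\eta\downarrow0$. ∎

## C. Proof of Theorem 4.3

### C.1. Main Proof of Theorem 4.3

Define $\lambda>0$ by $\rho+2\lambda=1-7\varepsilon$. Then $\beta^2=d/\rho+\iota/\lambda$, and $\beta^2\ge2\iota\ge2$. Write

$$h_t=w_t-w^\star,\qquad Q_t=\|h_t\|_{H_t}^2,\qquad u_t=\|g_t\|^2_{H_t^{-1}},\qquad \omega_t=\|g_t\|^2_{\tilde H_t^{-1}},$$

$$\zeta_t=g_t^\top h_t,\qquad \xi_t=(1+\rho)\zeta_t^2-2\zeta_t,\qquad \gamma_t=(1+\rho\omega_t/d)^{-1}.$$

The choice of $s_t$ ensures that $u_t\le\varepsilon^2/\beta^2$ for every outcome.

**Lemma C.1.** *On every history, $\sum_{t\le T}\omega_t\le dL$ and $\sum_{t\le T}u_t\le(1+\varepsilon^2)dL$.*

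**Lemma C.2.** *If $Q_t\le\beta^2$, then $\mathbb E_te^{\lambda\xi_t}\le1-\lambda\varepsilon\,\mathbb E_t\zeta_t^2$.*

We also use Ville's (1939) inequality: a nonnegative supermartingale that starts at or below $m$ ever exceeds $y$ with probability at most $m/y$.

**Part (i).** Expanding (3) gives

$$Q_{t+1}=\gamma_t\|h_{t+1}\|_{\tilde H_t}^2=\gamma_t(Q_t+\xi_t+\omega_t).\tag{C.1}$$

For $Y_t=Q_t-d/\rho$, this reads $Y_{t+1}=\gamma_t(Y_t+\xi_t)$. By convexity,

$$e^{\lambda Y_{t+1}}\le\gamma_te^{\lambda(Y_t+\xi_t)}+1-\gamma_t\le e^{\lambda(Y_t+\xi_t)}+\omega_t/d.$$

Let $\tau$ be the first $t$ with $Q_t>\beta^2$, or equivalently $\lambda Y_t>\iota$. By the two lemmas, the process

$$M_t=e^{\lambda Y_t}+L-\frac1d\sum_{s<t}\omega_s\qquad(t\le T+1),$$

stopped at $\tau$, is a supermartingale, and $M_t\ge e^{\lambda Y_t}$. Since $Q_1\le d$, we have $M_1\le1+L\le2L$. Hence $\Pr(\tau\le T+1)\le2Le^{-\iota}=\delta/2$.

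**Part (ii).** The variable $y_t=\beta^2u_t/\varepsilon$ lies in $[0,\varepsilon]$, so $e^{-y_t}\le1-(1-\varepsilon/2)y_t$. Thus $\exp\sum_{s\le t}\big((1-\varepsilon/2)\mathbb E_sy_s-y_s\big)$ is a supermartingale. Except with probability $e^{-\iota}\le\delta/4$,

$$(1-\varepsilon/2)\sum_t\mathbb E_tu_t\le(1+\varepsilon^2)dL+\varepsilon\iota/\beta^2\le(1+\varepsilon^2+\varepsilon/2)\,dL.$$

This implies (ii).

**Part (iii).** By Lemma C.2, $\exp\big(\lambda\sum_{s<t\wedge\tau}(\xi_s+\varepsilon\mathbb E_s\zeta_s^2)\big)$ is a supermartingale. Except with probability $\delta/4$, it never exceeds $e^\iota$. By (C.1), $0\le Q_{T+1}\le d+\sum_t\xi_t+dL$. If also $\tau>T+1$, then

$$\varepsilon\sum_t\mathbb E_t\zeta_t^2\le\iota/\lambda+d+dL\le\beta^2+dL.$$

A union bound over the three parts completes the proof. ∎

### C.2. Proofs of Lemmas for Theorem 4.3

**Proof of Lemma C.1.** The Sherman–Morrison formula gives $\omega_t=u_t/(1+(1+\rho)u_t)$, so $u_t\le(1+\varepsilon^2)\omega_t$. Using $y/(1+y)\le\log(1+y)\le y$,

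$$\log\frac{\det H_{t+1}}{\det H_t}=\log\big(1+(1+\rho)u_t\big)-d\log\big(1+\rho\omega_t/d\big)\ge(1+\rho)\omega_t-\rho\omega_t=\omega_t.$$

Since $\|g_t\|_2\le2$, we have $\operatorname{tr}H_{T+1}\le d^2/B^2+8T$. The AM–GM inequality then gives $\log(\det H_{T+1}/\det H_1)\le dL$. ∎

**Proof of Lemma C.2.** For every outcome, $|\zeta_t|\le\sqrt{u_tQ_t}\le\varepsilon$.

Fix $S_t$. For $i\in S_t\cup\{0\}$, put $p_i=p_t(i|S_t,w_t)$ and $z_i=(\bar x_t-x_{ti})^\top h_t$. Then $\zeta_t=s_tz_{c_t}$ and $\sum_ip_iz_i=0$. The true choice probabilities are $p_ie^{z_i}/Z$, where $Z$ is the normalizing constant. Therefore

$$\mathbb Ez_{c_t}=\frac1Z\sum_ip_iz_i(e^{z_i}-1),\qquad \mathbb Ez_{c_t}^2=\frac1Z\sum_ip_iz_i^2e^{z_i}.$$

For all real $z$ we have $z^2e^z\le(1+|z|)\,z(e^z-1)$, which follows from $e^{|z|}\ge1+|z|$. Also $s_t(1+|z_i|)\le1+\varepsilon$. After averaging over $S_t$, we obtain

$$\mathbb E_t\zeta_t^2\le(1+\varepsilon)\,\mathbb E_t\zeta_t.$$

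Consequently $\mathbb E_t\xi_t\le(\rho-1+2\varepsilon)\mathbb E_t\zeta_t^2$.

Next, $|\xi_t|\le2(1+\varepsilon)|\zeta_t|$ and $2\lambda\le1$. We use $e^y\le1+y+\frac12y^2e^{|y|}$, and $(1+\varepsilon)^2e^{\varepsilon+\varepsilon^2}\le1+4\varepsilon$ for $\varepsilon\le1/14$. These give

$$\mathbb E_te^{\lambda\xi_t}\le1+\lambda\big(\rho-1+2\varepsilon+2\lambda(1+4\varepsilon)\big)\mathbb E_t\zeta_t^2\le1-\lambda\varepsilon\,\mathbb E_t\zeta_t^2.\qquad∎$$

## D. Proofs of Theorem 4.4 and Corollary 4.5

**Proof of Theorem 4.4.** Work on the event of Theorem 4.3, with the notation of Appendix C.

In a warm-up round with item $i$,

$$u_t=\frac{\varepsilon^2}{4\beta^2}\big(p_t(i|\{i\},w_t)-\mathbb 1\{c_t=i\}\big)^2,$$

so $\mathbb E_tu_t\ge\varepsilon^2\kappa_1/(4\beta^2)$. By (ii), there are at most $5\beta^2dL/(\varepsilon^2\kappa_1)$ such rounds. Each has regret at most $1$.

In a planning round $s_t=1$. By (i), the numbers

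$$b_i:=\log\tilde v_{ti}-x_{ti}^\top w^\star=x_{ti}^\top h_t+\beta\|x_{ti}\|_{H_t^{-1}}$$

lie in $[0,\varepsilon]$. Put $b_0=0$.

We first recall the optimism argument (Oh & Iyengar, 2021). An optimal assortment $S^\star$ with revenue $R^\star$ satisfies

$$\sum_{i\in S^\star}e^{x_{ti}^\top w^\star}(r_{ti}-R^\star)=R^\star.$$

Drop the negative terms and raise the remaining attractions to $\tilde v_{ti}$. The resulting set $S'$ has $\tilde R_t(S')\ge R^\star$, and so $\tilde R_t(S_t)\ge R^\star$.

Take moments over $c\sim p_t(\cdot|S_t,w^\star)$, and write $\operatorname{sd}$ for standard deviation. Then

$$\Delta_t\le\frac{\mathbb E[r_{tc}e^{b_c}]}{\mathbb Ee^{b_c}}-\mathbb Er_{tc}=\frac{\operatorname{Cov}(r_{tc},e^{b_c})}{\mathbb Ee^{b_c}}\le e^\varepsilon\sigma_t\operatorname{sd}(b_c).$$

Center the two parts of $b_c$ at $\bar x_t^\top h_t$ and $\beta\|\bar x_t\|_{H_t^{-1}}$. The triangle inequality gives

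$$\operatorname{sd}(b_c)\le\sqrt{\mathbb E_t\zeta_t^2}+\beta\sqrt{\mathbb E_tu_t}.$$

Sum over planning rounds, and apply Cauchy–Schwarz together with (ii) and (iii). ∎

**Proof of Corollary 4.5.** For the upper bound, take $\varepsilon=(\log\log T)^{-1/2}$ for large $T$. Since $\beta^2\ge2\log L$, we have $(\beta^2+dL)/\varepsilon=o(\beta^2dL)$. The additive term in Theorem 4.4 is at most $T^{o(1)}$, because $\kappa_1\ge e^{-B}/4$.

For the lower bound, apply Theorem 4.1(a) at the horizons where $d\le2\iota$. If infinitely many horizons remain, then $d\to\infty$ along them, and Theorem 4.2 applies to that subsequence. ∎

## E. Proof of Proposition 4.6

Run Algorithm 1 with $\varepsilon=1/14$ and failure level $\delta/2$, changing only the planning step. Put

$$\bar r_t=\max_ir_{ti},\qquad \Lambda_t=\sum_{s\le t}\bar r_s^2,\qquad \mathcal E=\frac{14(\beta^2+dL)}{\kappa},\qquad a_t=\bar r_t^2\sqrt{\frac{\mathcal E}{d\Lambda_t}}.$$

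If $\bar r_t=0$, offer the empty set, which has no regret. Otherwise let $M_S=\sum_{i\in S}x_{ti}x_{ti}^\top$, and extend $M$ and $R_t$ linearly to distributions $\pi$ over assortments. Draw $S_t$ from a maximizer $\pi_t$ of

$$R_t(\pi,w_t)+a_t\log\det M_\pi.$$

Determinants and inverses are taken on the span of the current features. First-order optimality gives, for every $S$,

$$R_t(S,w_t)+a_t\operatorname{tr}(M_{\pi_t}^{-1}M_S)\le R_t(\pi_t,w_t)+a_td.\tag{E.1}$$

The derivative of the revenue in the $i$-th utility is $p_i(r_{ti}-R_t)$. Hence

$$|R_t(S,w_t)-R_t(S,w^\star)|\le\bar r_t\|h_t\|_{M_S}.$$

Put $y_t=\|h_t\|^2_{M_{\pi_t}}$, so that $\|h_t\|_{M_S}^2\le y_t\operatorname{tr}(M_{\pi_t}^{-1}M_S)$. Apply the revenue bound to the optimal assortment and to $\pi_t$, and then use AM–GM and (E.1). This gives

$$\mathbb E_t\Delta_t\le(d+1)a_t+\frac{\bar r_t^2y_t}{2a_t}.$$

Given $S$, the variance of $x_{tc}^\top h_t$ under $w^\star$ is at least $\sum_{i\in S}p_ip_0(x_{ti}^\top h_t)^2\ge\kappa\|h_t\|_{M_S}^2$. So $\kappa y_t\le\mathbb E_t\zeta_t^2$, and Theorem 4.3(iii) gives $\sum_ty_t\le\mathcal E$ over these rounds. Since $\sum_t\bar r_t^2/\sqrt{\Lambda_t}\le2\sqrt{\Lambda_T}$, planning rounds contribute at most $4.5\sqrt{d\mathcal E\Lambda_T}$ to $\sum_t\mathbb E_t\Delta_t$. As in Appendix D, there are at most $T^{o(1)}$ warm-up rounds.

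Because $e^y\le1+2y$ on $[0,1]$, Ville's inequality gives $\mathrm{Reg}_T\le2\sum_t\mathbb E_t\Delta_t+\log(2/\delta)$ except with probability $\delta/2$. Thus, with probability at least $1-\delta$,

$$\mathrm{Reg}_T\le9\sqrt{d\mathcal E\Lambda_T}+T^{o(1)}.$$

It remains to bound $\Lambda_T$. The optimal revenue is at least $\kappa\bar r_t$, and the no-purchase outcome alone gives $\sigma_t^2\ge\kappa R_t(S_t,w^\star)^2$. Therefore $\kappa\bar r_t\le\sigma_t/\sqrt\kappa+\Delta_t$, and

$$\Lambda_T\le2\kappa^{-3}\Sigma_T+2\kappa^{-2}\mathrm{Reg}_T.$$

Substituting and solving for the regret yields

$$\mathrm{Reg}_T=O\Big(\sqrt{d\mathcal E\kappa^{-3}\Sigma_T}\Big)+T^{o(1)}.$$

Since $\mathcal E=O((d\log T+\iota)/\kappa)$, this proves the proposition. ∎
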